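# A SHORT PROOF OF BALL CONVERGENCE FOR A JARRATT-TYPE SCHEME IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the local convergence theorem of Argyros and George for a multi-step Jarratt-type scheme, with their radius, their six error bounds and their uniqueness ball. Each sub-step is a convex combination of earlier points and chord steps, so one estimate controls the whole iteration. Convergence requires only an invertible derivative at the solution and a center-Lipschitz condition with constant $L_0$. It holds on every open ball about the solution that lies in the domain and has radius at most $2/(9L_0)$, which is more than eight times the earlier radius. A full Lipschitz condition is used only to recover the earlier error bounds.

**KEYWORDS:** Banach space; Jarratt-type method; chord step; local convergence; center-Lipschitz condition.

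**AMS Subject Classification:** 65J15, 65H10, 47J25.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. A local analysis of an iterative method for
$$F(x)=0 \tag{1.1}$$
starts from a solution $x^*$. It asks for an explicit ball of initial points from which the method converges to $x^*$, and for bounds on the errors.

The method considered here is given, for $n=0,1,2,\dots$, by
$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
w_n&=\tfrac12(y_n+x_n),\\
z_n&=\tfrac13(4w_n-x_n),\\
u_n&=w_n+(F'(x_n)-3F'(z_n))^{-1}F(x_n),\\
v_n&=u_n+2(F'(x_n)-3F'(z_n))^{-1}F(u_n),\\
x_{n+1}&=v_n+\lambda\,(F'(x_n)-3F'(z_n))^{-1}F(v_n),
\end{aligned}
\tag{1.2}
$$
where $\lambda\in\{1,2\}$. The first four lines are Jarratt's method [9]. We allow two values of $\lambda$ because the scheme is displayed in [2] with $\lambda=1$, while estimate (2.34) there is written for $\lambda=2$.

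Cordero, Torregrosa and Vassileva [5] studied the eighth-order scheme in $\mathbb R^m$, and Jaiswal [8] gave a semi-local analysis in Banach space. Both rely on higher derivatives. Argyros and George [2, Theorem 2.1] obtained a convergence ball, error bounds and uniqueness from conditions on $F'$ alone. That is the theorem we reprove. Closely related first-derivative analyses are due to Argyros, George and Erappa [3, 4]. We know those two papers through their summaries, so our detailed comparison is with [2].

The proof in [2] treats the sub-steps separately. It writes $u_n$ as the Newton point plus a correction containing a product of three operators, and it estimates $v_n$ and $x_{n+1}$ by adding the norms of the corrections. This needs a bound on $F'$ and yields factors larger than one. The point $z_n$ is controlled only in an enlarged ball, and uniqueness is obtained by inverting an averaged derivative. A step-by-step comparison with Newton points is also used in later work on other schemes, such as [11].

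We avoid these computations through two observations. First, $z_n$ lies on the segment from $x_n$ to $y_n$. Second, the last three lines of (1.2) are convex combinations of earlier points and values of the single map
$$p\mapsto p-B_n^{-1}F(p),\qquad B_n=\tfrac12\bigl(3F'(z_n)-F'(x_n)\bigr).$$
Since $B_n$ is close to $F'(x^*)$, this map moves points toward $x^*$, just as the Newton step does.

The individual estimates are classical. The bound for a step with an approximate derivative comes from the theory of the chord method [10, Chapter 5]. The Newton bound with two Lipschitz constants is that of Argyros [1], and the uniqueness radius goes back at least to Wang [12]; see also [7]. Our contribution is the reduction of (1.2) to the chord estimate, and the larger ball that results.

Section 2 contains the theorem and its proof. Section 3 compares the radii on examples.

## 2. Local Convergence Analysis

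Let $L_0>0$, $L>0$ and $M\ge1$. Put
$$\rho=\frac{2}{9L_0},\qquad q(t)=\frac{\frac52L_0t}{1-2L_0t}.$$
The function $q$ increases on $[0,\rho]$ from $0$ to $1$.

To state the bounds of [2], we recall the functions used there. For $0\le t<1/(3L_0)$ they are
$$g_1(t)=\frac{Lt}{2(1-L_0t)},\qquad g_2(t)=\frac{1+g_1(t)}2,\qquad g_3(t)=g_1(t)+\frac{4ML_0t}{(1-L_0t)(1-3L_0t)},$$
$$g_4(t)=\Bigl(1+\frac{2M}{1-3L_0t}\Bigr)g_3(t),\qquad g_5(t)=\Bigl(1+\frac{2M}{1-3L_0t}\Bigr)g_4(t).$$
Since $g_5$ is continuous and increases strictly from $0$ to $\infty$, it takes the value $1$ at exactly one point $r_5$. The radius of [2] is
$$r=\min\Bigl\{\frac2{2L_0+L},\,r_5\Bigr\}.$$

Comparing numerators and denominators shows that $q$ is at most the second summand of $g_3$. Also $g_5(t)\ge 9g_3(t)>36L_0t$ for $t>0$. Hence
$$r<\frac{\rho}{8},\qquad\text{and}\qquad \max\{g_1,q\}\le g_3\le g_4\le g_5<1\ \text{ on }[0,r). \tag{2.1}$$

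We use two textbook facts.

* *Banach lemma.* If $A\in L(X,X)$ and $\|A-I\|\le a<1$, then $A$ is invertible and $\|A^{-1}\|\le 1/(1-a)$.
* *Mean value inequality* [6, §8.5]. Let $\varphi:[0,1]\to X$ and $h:[0,1]\to\mathbb R$ be continuous. If $\varphi$ is differentiable on $(0,1)$ with $\|\varphi'\|\le h$, then $\|\varphi(1)-\varphi(0)\|\le\int_0^1h(\theta)\,d\theta$.

We write $U(x^*,R)$ for the open ball of center $x^*$ and radius $R$, and $t_n=\|x_n-x^*\|$.

**Theorem 2.1.** *Let $F:D\subset X\to Y$ be Fréchet differentiable on the convex set $D$, and let $\lambda\in\{1,2\}$. Assume that $x^*\in D$ satisfies*
$$F(x^*)=0,\qquad F'(x^*)^{-1}\in L(Y,X), \tag{2.2}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|\qquad(x\in D). \tag{2.3}$$

*(i) Let $0<R\le\rho$, $U(x^*,R)\subset D$ and $x_0\in U(x^*,R)$. Then method (1.2) is well defined, all the points it generates lie in $U(x^*,R)$, and $x_n\to x^*$. Moreover,*
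$$\|u_n-x^*\|\le q(t_n)t_n,\qquad \|x_{n+1}-x^*\|\le\|v_n-x^*\|\le q(t_n)^2t_n. \tag{2.4}$$

*(ii) Assume also that $U(x^*,r)\subset D$ and*
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\qquad(x,y\in D). \tag{2.5}$$
*Then (i) applies with $R=r$. For $x_0\in U(x^*,r)$ and every $n$ with $x_n\ne x^*$,*
$$
\begin{aligned}
\|y_n-x^*\|&\le g_1(t_n)t_n<t_n<r,\\
\|w_n-x^*\|&\le g_2(t_n)t_n<t_n,\\
\|z_n-x^*\|&\le\tfrac13\bigl(4\|w_n-x^*\|+t_n\bigr)<\tfrac53t_n,\\
\|u_n-x^*\|&\le g_3(t_n)t_n<t_n,\\
\|v_n-x^*\|&\le g_4(t_n)t_n<t_n,\\
\|x_{n+1}-x^*\|&\le g_5(t_n)t_n<t_n.
\end{aligned}
\tag{2.6}
$$

*(iii) The point $x^*$ is the only solution of (1.1) in $D\cap U(x^*,2/L_0)$.*

**Proof.** Replace $F$ by $p\mapsto F'(x^*)^{-1}F(x^*+p)$. This translates $D$ and the iterates by $-x^*$ and preserves the hypotheses. So we may assume that $x^*=0$ and $F'(0)=I$. By (2.3), the mean value inequality for $\theta\mapsto F(\theta p)-\theta p$ gives
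$$\|F(p)-p\|\le\tfrac12L_0\|p\|^2\qquad(p\in D). \tag{2.7}$$

*(i)* Let $t<R$, $\|p\|\le t$ and $\|A-I\|\le2L_0t$. Since $2L_0t<1$, the Banach lemma and (2.7) show that $A$ is invertible and
$$\|p-A^{-1}F(p)\|=\bigl\|A^{-1}\bigl[(A-I)p-(F(p)-p)\bigr]\bigr\|\le\frac{2L_0t+\frac12L_0t}{1-2L_0t}\,\|p\|=q(t)\|p\|. \tag{2.8}$$

Suppose that $t=\|x_n\|<R$, so that $q(t)<1$. Taking $A=F'(x_n)$ in (2.8) gives $\|y_n\|\le q(t)t$. Hence the convex combinations
$$w_n=\tfrac12(x_n+y_n),\qquad z_n=\tfrac13(x_n+2y_n)$$
have norm at most $t$. By (2.3), the operator $B=\frac12(3F'(z_n)-F'(x_n))$ therefore satisfies
$$\|B-I\|\le\tfrac32L_0t+\tfrac12L_0t=2L_0t.$$
So (2.8) applies with $A=B$. The map $S(p)=p-B^{-1}F(p)$ is thus defined for $\|p\|\le t$ and satisfies $\|S(p)\|\le q(t)\|p\|$.

Since $F'(x_n)-3F'(z_n)=-2B$, the last three lines of (1.2) read
$$u_n=\tfrac12\bigl(y_n+S(x_n)\bigr),\qquad v_n=S(u_n),\qquad x_{n+1}=\bigl(1-\tfrac\lambda2\bigr)v_n+\tfrac\lambda2S(v_n). \tag{2.9}$$
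These give in turn $\|u_n\|\le q(t)t$, $\|v_n\|\le q(t)^2t$ and $\|x_{n+1}\|\le\|v_n\|$, which is (2.4). By induction, all the points are defined and lie in $U(0,R)$, and $t_{n+1}\le q(t_0)^2t_n$. Hence $t_n\to0$.

*(ii)* By (2.1), part (i) applies with $R=r$. Let $t=t_n>0$. By (2.5), the map $\theta\mapsto\theta F'(x_n)x_n-F(\theta x_n)$ has derivative of norm at most $L(1-\theta)t^2$. Therefore
$$\|y_n\|=\bigl\|F'(x_n)^{-1}\bigl(F'(x_n)x_n-F(x_n)\bigr)\bigr\|\le\frac{Lt^2/2}{1-L_0t}=g_1(t)t<t.$$
The bounds for $w_n$ and $z_n$ follow from their definitions in (1.2) by the triangle inequality. By (2.4), each of $u_n,v_n,x_{n+1}$ has norm at most $q(t)t$, so (2.1) gives the last three bounds.

*(iii)* If $p\in D$, $p\neq0$ and $F(p)=0$, then (2.7) gives $\|p\|\ge2/L_0$. $\square$

**Remark 2.2.**

1. Parts (ii) and (iii) contain Theorem 2.1 of [2]. That theorem also assumes $\|F'(x^*)^{-1}F'(x)\|\le M$ on $D$ and $\bar U(x^*,\frac53r)\subset D$. Here $M\ge1$ is arbitrary, and $U(x^*,r)\subset D$ suffices. Its uniqueness sets $\bar U(x^*,T)\cap D$, with $r\le T<2/L_0$, all lie in the set in (iii).

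2. Two details of the statement in [2] need comment. Its condition (2.10) is printed with $L\|x-x^*\|$ on the right. Taken literally, this forces $F'$ to be constant (put $x=x^*$) and so implies (2.5). Thus both the literal and the intended readings are covered. Also, the strict inequalities in (2.6) necessarily require $x_n\ne x^*$. If $x_n=x^*$, every later point equals $x^*$.

3. Since $q(t)\le t/\rho$ on $[0,\rho]$, part (i) gives $t_{n+1}\le t_n^3/\rho^2$. For $\lambda=2$ we have $x_{n+1}=S(v_n)$, and then $t_{n+1}\le t_n^4/\rho^3$. Order eight is not part of the theorem in [2], and we do not claim it under these hypotheses.

4. The real function $F(x)=x-\frac12L_0x^2$ satisfies (2.2) and (2.3) with $x^*=0$. It has a second zero at $2/L_0$, so the radius in (iii) is sharp. Its derivative vanishes at $1/L_0$, so $\rho$ cannot be replaced in (i) by any number larger than $1/L_0$. We do not claim that $\rho$ is optimal.

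## 3. Numerical Examples

The first two examples are taken from [2].

**Example 3.1.** Let $X=Y=\mathbb R^3$ with the maximum norm, let $D$ be the closed unit ball, and let
$$F(a,b,c)=\Bigl(e^a-1,\ \tfrac{e-1}2b^2+b,\ c\Bigr)^T,\qquad x^*=0.$$
Here $F'(0)=I$. Since $|e^a-1|\le(e-1)|a|$ for $|a|\le1$, condition (2.3) holds with $L_0=e-1$. Theorem 2.1(i) gives the radius $\rho\approx0.1293$, compared with $r\approx0.0026$ in [2].

**Example 3.2.** Let $X=Y=C[0,1]$ with the maximum norm, let $D$ be the closed unit ball, and let
$$F(\varphi)(s)=\varphi(s)-5\int_0^1s\,\theta\,\varphi(\theta)^3\,d\theta,\qquad x^*=0.$$
On $D$ we have $\|F'(\varphi)-I\|\le7.5\|\varphi\|^2\le7.5\|\varphi\|$. With $L_0=7.5$ we obtain $\rho\approx0.0296$, compared with $r\approx0.0006$ in [2].

**Example 3.3.** Let $X=Y=D=\mathbb R$ and
$$F(x)=x+\int_0^x\tau\sin(1/\tau)\,d\tau,\qquad x^*=0.$$
Then $F'(0)=1$ and $|F'(x)-1|\le|x|$, so method (1.2) converges to $0$ whenever $|x_0|<2/9$. Since $F''$ is unbounded near $0$, condition (2.5) fails on every neighborhood of the solution, and the theorem of [2] does not apply.
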